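\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{One weighted estimate gives convergence of bounded solutions of
the weakly connected NNLIF model with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonlinear noisy leaky integrate and fire (NNLIF) equation governs
the distribution of membrane potentials in a large network of neurons.
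C\'aceres, Ca\~nizo and Ramos-Lora showed that its uniformly bounded
solutions converge exponentially to equilibrium when the connectivity is
weak and the delay is large, assuming a spectral gap and a
regularisation estimate for the linear equation. We prove their theorem
with one Duhamel formula and one weighted supremum. The argument covers
every delay and gives explicit constants. We also verify the two linear
assumptions, using a reflection that removes the Dirac mass from the
equation. For positive delay, and connectivity small in terms of the
initial datum, it is enough that the solution be locally bounded in
time.
\end{abstract}

\tableofcontents

\section{Introduction}

Mean-field partial differential equations are a standard way of
describing large neuronal populations; see \cite{CR} for a survey. This
note concerns the \emph{nonlinear noisy leaky integrate and fire}
(NNLIF) model \cite{BH,CCP} with a transmission delay. Its purpose is to
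give a short proof of the convergence theorem of C\'aceres, Ca\~nizo and
Ramos-Lora \cite[Theorem 3.1]{pseudo}. We begin with the equation and
with what is known about it.

\paragraph{The delayed NNLIF equation.}
Fix a reset potential $V_R$ and a firing potential $V_F>V_R$. The
density $p(v,t)$ of neurons at voltage $v\le V_F$ satisfies
\begin{equation}\label{eq:nnlif}
\left\{
\begin{aligned}
&\p_tp+\p_v\big[(-v+bN(t-d))\,p\big]-\p_v^2p=N(t)\,\delta_{V_R},\\
&p(V_F,t)=0,\qquad N(t)=-\p_vp(V_F,t),\\
&p(\cdot,t)=p_0\quad\text{for }t\in[-d,0],
\end{aligned}
\right.
\end{equation}
where $p_0$ is a probability density. Here $N$ is the firing rate,
$b\in\R$ the connectivity parameter and $d\ge0$ the delay. Primes denote
derivatives in $v$, and integrals without limits are over
$(-\infty,V_F)$.

\paragraph{Stationary states.}
Replacing $bN(t-d)$ by a constant $\alpha$ gives the linear equation
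$\p_tu=L_\alpha u$, with $u(V_F,t)=0$ and
\[
L_\alpha u:=u''+\big((v-\alpha)u\big)'+N_u\,\delta_{V_R},
\qquad N_u:=-u'(V_F).
\]
Set
\[
\rho_\alpha(v):=e^{-(v-\alpha)^2/2}
\int_{\max(v,V_R)}^{V_F}e^{(y-\alpha)^2/2}\dd y,
\qquad m(\alpha):=\int\rho_\alpha .
\]
Then $\rho_\alpha'+(v-\alpha)\rho_\alpha=-\one_{v>V_R}$, so
$L_\alpha\rho_\alpha=0$. The densities $\rho_\alpha/m(\alpha)$ are the
\emph{pseudo-equilibria} of \cite{pseudo}. The stationary states of
\eqref{eq:nnlif} are the functions $p_\infty=N_\infty\rho_{bN_\infty}$
with $N_\infty\,m(bN_\infty)=1$.

\paragraph{Known results.}
Stationary states and the case $b=0$ were studied in \cite{CCP}. For
small $|b|$, entropy methods give convergence in a weighted $L^2$ norm,
both without delay \cite{CPSS} and under a condition linking $b$ and $d$
\cite{CRSS}. Global convergence for every $b<0$ was recently obtained
for $d=0$ \cite{Bh,flux}, and the limit $d\to\infty$ over finitely many
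delay intervals is treated for $b<0$ in \cite{RS}.

The theorem of \cite{pseudo} gives convergence of bounded solutions, for
small $|b|$ and large $d$, in a norm that controls the firing rate. Its
proof compares $p$ with a different pseudo-equilibrium on each delay
interval. It needs Lipschitz estimates for these profiles, bounds for
iterated singular integrals, Stirling's formula, a discrete variation of
constants formula and a discrete Gronwall lemma.

The closest work to ours is the companion paper \cite{local} by the same
authors. Its Section~4.1 proves local stability of $p_\infty$ for small
$|b|$ and any delay, building on a study of Volterra-type equations in
its Section~3. (Section numbers refer to the arXiv version.)

\paragraph{Main ideas.}
We freeze the drift once, at $bN_\infty$, as in \cite{local}. We do not
linearise: the factor $\p_vp$ in the remaining term is kept whole and
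bounded by the a priori bound, as in \cite{pseudo}. Together these two
choices give a single linear integral inequality for $\|p-p_\infty\|$,
valid at any distance from equilibrium. Its kernel has mass less than
one when $|b|$ is small, so the integral can be absorbed in
$\sup_te^{\mu t}\|p(t)-p_\infty\|$. No sequence of profiles, iteration,
comparison principle or Volterra theory is needed.

Weighted suprema are classical \cite{Bi}, and this use of one is an
integral form of Halanay's inequality \cite{Ha}. A similar absorption
appears, for a trace estimate with $d=0$, in \cite[Lemma 6.1]{Bh}.

\paragraph{Organisation of the paper.}
Section~\ref{sec:main} contains the theorem and its proof. Like the
original proof, it uses the two linear assumptions in the statement and
Duhamel's formula. The rest of the paper goes beyond
\cite[Theorem 3.1]{pseudo}. Section~\ref{sec:bound} derives the uniform
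bound from the initial datum when $d>0$ and $|b|$ is small.
Appendix~\ref{app} justifies Duhamel's formula and proves that the two
linear assumptions always hold.

\section{Convergence to equilibrium for weakly connected networks}
\label{sec:main}

Let $\varphi(v):=e^{v^2/2}$ and $H:=L^2((-\infty,V_F),\varphi\dd v)$.
Following \cite{pseudo}, let $X$ be the space of continuous functions on
$(-\infty,V_F]$ that vanish at $V_F$, are $\mathcal C^1$ on
$(-\infty,V_R]$ and on $[V_R,V_F]$, and have finite norm
\[
\|u\|_X:=\|u\|_\infty+\|u'\|_\infty+\|u\|_H+\|u'\|_H .
\]
Note that $|N_u|\le\|u\|_X$ and $\int u'=0$ for $u\in X$.

By a \emph{solution} we mean a function that is continuous in $(v,t)$,
is bounded in $X$ on bounded time intervals, and satisfies the equation
in distributions. This includes the uniformly bounded classical
solutions considered in \cite{pseudo}.

Given a stationary state $p_\infty$, write $L:=L_{bN_\infty}$. The
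assumptions of \cite{pseudo} on the linear equation provide $\lambda>0$
and $C,\tilde C\ge1$ with the following properties.
\begin{enumerate}
\item \textbf{(Spectral gap.)} If $g\in X$ and $\int g=0$, then
\begin{equation}\label{eq:gap}
\|e^{tL}g\|_X\le Ce^{-\lambda t}\|g\|_X,\qquad t\ge0.
\end{equation}
\item \textbf{(Regularisation.)} If $g\in H$ and $\int g=0$, then
\begin{equation}\label{eq:reg}
\|e^{tL}g\|_X\le\tilde C\,t^{-3/4}e^{-\lambda t}\|g\|_H,\qquad t>0.
\end{equation}
\end{enumerate}
We denote the mass of the last kernel by
\[
\kappa:=\tilde C\int_0^\infty t^{-3/4}e^{-\lambda t}\dd t
=\tilde C\,\Gamma(1/4)\,\lambda^{-1/4}.
\]

\begin{thm}\label{thm:main}
Let $d\ge0$, and let $p_\infty$ be a stationary state of
\eqref{eq:nnlif} for which \eqref{eq:gap} and \eqref{eq:reg} hold. Let
$p$ be a solution with $\|\p_vp(t)\|_H\le K$ for all $t\ge0$, as is the
case if $\|p(t)\|_X\le K$. If
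\[
|b|<b_0:=\frac1{\kappa K},
\]
then there are $Q,\mu>0$, depending only on $C$, $\lambda$, $|b|/b_0$
and $d$, such that
\begin{equation}\label{eq:decay}
\|p(t)-p_\infty\|_X\le Qe^{-\mu t}\|p_0-p_\infty\|_X
\qquad\text{for all }t\ge0.
\end{equation}
\end{thm}

\begin{proof}
The difference $u:=p-p_\infty$ equals $u_0:=p_0-p_\infty$ on $[-d,0]$
and satisfies
\[
\p_tu=Lu-b\,N_{u(t-d)}\,\p_vp .
\]
Both $u_0$ and $\p_vp$ have zero integral. Hence Duhamel's formula,
\eqref{eq:gap} and \eqref{eq:reg} give
\begin{equation}\label{eq:key}
\|u(t)\|_X\le Ce^{-\lambda t}\|u_0\|_X
+|b|\tilde C\int_0^t\frac{e^{-\lambda(t-s)}}{(t-s)^{3/4}}\,
\|u(s-d)\|_X\,\|\p_vp(s)\|_H\dd s .
\end{equation}
Since $|b|<b_0$, we can choose $\mu\in(0,\lambda)$ so small that
\[
q:=|b|\tilde CKe^{\mu d}\int_0^\infty s^{-3/4}e^{-(\lambda-\mu)s}\dd s
=\frac{|b|}{b_0}\,e^{\mu d}\Big(1-\frac\mu\lambda\Big)^{-1/4}<1 .
\]
Fix $T\ge0$ and let $M:=\sup_{-d\le t\le T}e^{\mu t}\|u(t)\|_X$, which
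is finite. Insert $\|u(s-d)\|_X\le Me^{-\mu(s-d)}$ in \eqref{eq:key} and
multiply by $e^{\mu t}$. This gives
\[
e^{\mu t}\|u(t)\|_X\le C\|u_0\|_X+qM
\]
for $0\le t\le T$, and the same holds on $[-d,0]$ because $C\ge1$.
Therefore $M\le C\|u_0\|_X/(1-q)$. As $T$ is arbitrary,
\eqref{eq:decay} holds with $Q=C/(1-q)$.
\end{proof}

\begin{rem}[Explicit constants]\label{rem:constants}
If $|b|\le\theta b_0$ with $0<\theta<1$, one may take
\[
\mu=\frac{(1-\theta)\lambda}{2(1+\lambda d)},\qquad
Q=\frac{C}{1-\sqrt\theta}.
\]
Indeed, $(1-x)^{-1/4}\le e^x$ on $[0,1/2]$, so
$q\le\theta e^{\mu(d+1/\lambda)}=\theta e^{(1-\theta)/2}\le\sqrt\theta$.
\end{rem}

\begin{rem}[Comparison with the original statement]
In \cite[Theorem 3.1]{pseudo}, $N_\infty$ is the limit of the sequence
$N_{k+1}=1/m(bN_k)$ starting at $N_{p_0}$, which is assumed to converge.
That limit is a stationary firing rate, so Theorem~\ref{thm:main}
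applies and gives the original conclusion, with no lower bound $d_0$ on
the delay. The linear assumptions are used only at $N_\infty$, and not
in a neighbourhood of it. With the same bound $K$ for $\|\p_vp\|_H$, the
computation in \cite{pseudo} requires
$(e\,|b|\,\tilde CK\,\Gamma(1/4))^4<\lambda$, that is, $|b|<b_0/e$. In
both proofs $\mu$ depends on $d$; Remark~\ref{rem:sharp} shows why.
\end{rem}

\section{The uniform bound and the influence of the delay}
\label{sec:bound}

The constant $K$ belongs to a solution, which itself depends on $b$ and
$d$. Inequality \eqref{eq:key} also gives a threshold that depends only
on the size of the initial datum.

\begin{cor}\label{cor}
For every $r>0$ there are $b_1,c,Q>0$, depending only on $r$, $V_R$ and
$V_F$, with the following property. For each $|b|\le b_1$ there is a
stationary state $p_\infty$ such that, for every $d>0$, every solution
of \eqref{eq:nnlif} (locally bounded in $X$, as above) with
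$\|p_0\|_X\le r$ satisfies
\[
\|p(t)-p_\infty\|_X\le Qe^{-ct/(1+d)}\|p_0-p_\infty\|_X
\qquad\text{for all }t\ge0 .
\]
\end{cor}

\begin{proof}
By Proposition~\ref{prop}, we can fix $\lambda,C,\tilde C$ valid for all
$L_\alpha$ with $|\alpha|\le1$. Set
\[
n:=\max_{|\alpha|\le1}\frac1{m(\alpha)},\qquad
D:=2C\Big(r+n\sup_{|\alpha|\le1}\|\rho_\alpha\|_X\Big),\qquad
b_1:=\min\Big\{\frac1n,\frac1{4\kappa D}\Big\}.
\]
For $|b|\le b_1$, the continuous map $N\mapsto1/m(bN)$ sends $[0,n]$
into itself, so it has a fixed point $N_\infty$. The corresponding
stationary state satisfies $|bN_\infty|\le1$, $\|p_\infty\|_X\le D$ and
$C\|p_0-p_\infty\|_X\le D/2$.

Let $M_k:=\sup_{-d\le t\le kd}\|p(t)-p_\infty\|_X$, which is finite.
Clearly $M_0\le D$. If $M_k\le D$, then \eqref{eq:key}, whose derivation
does not use $K$, gives
\[
M_{k+1}\le\frac D2+|b|\kappa D\,(D+M_{k+1})
\le\frac{3D}4+\frac{M_{k+1}}4 ,
\]
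so $M_{k+1}\le D$. Hence $\|p(t)\|_X\le2D$ for all $t$. Now apply
Theorem~\ref{thm:main} and Remark~\ref{rem:constants} with $K=2D$ and
$\theta=1/2$.
\end{proof}

\begin{rem}[The order $1/d$ of the rate]\label{rem:sharp}
Fix $b\ne0$, $p_\infty$ and $p_0$ with $N_{p_0}\ne N_\infty$, and put
$\alpha:=bN_{p_0}$. On $[0,d]$ we have $p(t)=e^{tL_\alpha}p_0$. By
Proposition~\ref{prop}, $p(d)\to\rho_\alpha/m(\alpha)$ in $X$ as
$d\to\infty$. This limit is not $p_\infty$, since below $V_R$ the two
are Gaussians with different centres. Taking $t=d$ in \eqref{eq:decay}
shows that $Qe^{-\mu d}$ stays away from zero. Thus $\mu=O(1/d)$
whenever $Q$ stays bounded as $d\to\infty$.
\end{rem}

\section{Conclusions}

For bounded solutions and weak connectivity, convergence follows from
the fact that the delayed feedback has gain $|b|\kappa K<1$. The delay
does not enter this condition. It only slows the decay, through the
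factor $e^{\mu d}$. The argument is perturbative, and says nothing about
the periodic and plateau regimes that the pseudo-equilibria of
\cite{pseudo} predict for strong connectivity.

\appendix
\section{Appendix: The linear equation}\label{app}

Estimates \eqref{eq:gap} and \eqref{eq:reg} are hypotheses in
\cite{pseudo}. Their analogues for the weight $e^{(v-\alpha)^2/2}$ are
proved in \cite[Section 2]{local}. We give a short independent proof for
the weight $\varphi$. The reset creates a corner of size $N_u$ at $V_R$.
The graph of $u$ near $V_F$, reflected and placed at $V_R$, has a corner
of twice that size and of opposite sign. Adding half of it to $u$
therefore removes the Dirac mass.

This is a variant of the method of images; see \cite{Bo} for its use in
generating semigroups. Compactness arguments for diffusions that return
from the boundary of a bounded domain appear in \cite{AKK}. The
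computation in Step~4 is the relative entropy identity of \cite{CCP},
applied to an eigenfunction.

\begin{prop}\label{prop}
For every $\alpha\in\R$, the equation $\p_tu=L_\alpha u$ defines a
strongly continuous semigroup on $H$. It satisfies \eqref{eq:gap} and
\eqref{eq:reg}, with constants uniform for $\alpha$ in bounded sets. If
$f\in L^2_{\rm loc}([0,\infty);H)$, every solution of
$\p_tu=L_\alpha u+f$ with $u(0)=u_0$ satisfies
\begin{equation}\label{eq:duhamel}
u(t)=e^{tL_\alpha}u_0+\int_0^te^{(t-s)L_\alpha}f(s)\dd s .
\end{equation}
\end{prop}

\begin{proof}
Constants in $\lesssim$ are uniform for bounded $\alpha$. Let
$Y:=\{u\in H: u'\in H,\ u(V_F)=0\}$. For
$u\in\mathcal C_c^\infty(-\infty,V_F)$,
\[
\int(1+v^2)u^2\varphi=\int u^2(v\varphi)'=-2\int vuu'\varphi .
\]
By Cauchy--Schwarz and density, $\|(1+v^2)^{1/2}u\|_H\le2\|u'\|_H$ on
$Y$. We may thus take $\|u\|_Y:=\|u'\|_H$, and the embedding
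$Y\subset H$ is compact by Rellich's theorem.

\medskip\noindent\textbf{Step 1: Weak formulation.}
Call $\psi$ \emph{admissible} if it is bounded and Lipschitz and
$\psi(V_R)=\psi(V_F)$. Test the equation with
$\psi\min\{1,(V_F-v)/\varepsilon\}$ and let $\varepsilon\to0$. The
boundary term $-N_u\psi(V_F)$ cancels the source term $N_u\psi(V_R)$, so
every solution satisfies
\begin{equation}\label{eq:weak}
\int u(t)\psi=\int u_0\psi+\int_0^t\!\!\int
\Big(-u'\psi'+\big[((v-\alpha)u)'+f\big]\psi\Big)\dd v\dd s
\end{equation}
for all $t\ge0$ and all admissible $\psi$. This formulation makes sense
for $u_0\in H$ and $u\in L^2_{\rm loc}([0,\infty);Y)$, and we solve it
in that class. The choice $\psi=1$ shows that mass is conserved when
$f=0$.

\medskip\noindent\textbf{Step 2: Removing the Dirac mass.}
Take a smooth $\chi$, equal to $1$ near $V_R$ and supported in
$|v-V_R|<(V_F-V_R)/2$. Define
\[
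\tilde u(v):=u(V_F-|v-V_R|),\qquad \cR u:=\tfrac12\chi\tilde u,
\qquad \cT:=\mathrm{Id}+\cR .
\]
The function $\cR u$ depends only on $u$ to the right of $(V_R+V_F)/2$,
and vanishes there. So $\cR^2=0$, and $\cT$ is an automorphism of each
of $H$, $Y$ and $X$, with inverse $\mathrm{Id}-\cR$. The adjoint of
$\cR$ for Lebesgue measure is
\[
\cR^*\psi(V_F-x)=\tfrac12\big[(\chi\psi)(V_R+x)+(\chi\psi)(V_R-x)\big],
\qquad x\ge0,
\]
with $\chi\psi$ extended by zero. Since $\cR^*\psi(V_F)=\psi(V_R)$ and
$\cR^*\psi(V_R)=0$, the operator $\cT^*$ maps the bounded Lipschitz
functions vanishing at $V_F$ bijectively onto the admissible ones. A
change of variables and an integration by parts give
\[
\int u'(\cR^*\psi)'=\frac12\int\tilde u'(\chi\psi)'
=\int(\cR u)'\psi'+\int\big(\chi'\tilde u'+\tfrac12\chi''\tilde u\big)\psi .
\]
Using $\cT^*\psi$ as test function, we find that \eqref{eq:weak} is
equivalent to the weak form of an ordinary Dirichlet problem for
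$w:=\cT u$, with $w_0:=\cT u_0$:
\begin{equation}\label{eq:w}
\p_tw=w''+vw'+Bw+\cT f,\qquad w(V_F,t)=0 .
\end{equation}
Here, with $u=\cT^{-1}w$,
\[
Bw:=\cT(u-\alpha u')+\cR(vu')-v(\cR u)'
-\chi'\tilde u'-\tfrac12\chi''\tilde u .
\]
The last four terms involve only a bounded range of $v$, so
$\|Bw\|_H\lesssim\|w\|_Y$.

\medskip\noindent\textbf{Step 3: Short times and Duhamel's formula.}
The operator $Aw:=-w''-vw'$ is the self-adjoint operator on $H$
associated with the form $\|w\|_Y^2$. By the spectral theorem, $e^{-tA}$
is a contraction on $H$ and on $Y$, maps $H$ to $Y$ with norm at most
$t^{-1/2}$, and maps $H$ boundedly to $L^2(0,\infty;Y)$. The functions
$\psi/\varphi$, with $\psi$ bounded, Lipschitz and zero at $V_F$, are
dense in $Y$. We may therefore expand \eqref{eq:w} in eigenfunctions of
$A$, which shows that it is equivalent to
\[
w(t)=e^{-tA}w_0+\int_0^te^{-(t-s)A}\big(Bw(s)+\cT f(s)\big)\dd s .
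\]
Choose $\tau\in(0,1]$ with $\pi\sqrt\tau\,\|B\|_{Y\to H}\le1/2$. On
$(0,\tau]$ the right-hand side is a $\frac12$-contraction in $w$, for
the norm of $L^2(0,\tau;Y)$ and for the norms $\sup t^{1/2}\|w(t)\|_Y$
and $\sup\|w(t)\|_Y$. Restarting at multiples of $\tau$, we obtain a
unique global solution of \eqref{eq:weak}, continuous in $H$. For $f=0$
this defines $e^{tL_\alpha}$. By Fubini's theorem the right-hand side of
\eqref{eq:duhamel} satisfies \eqref{eq:weak}, so uniqueness proves
\eqref{eq:duhamel}.

From now on $f=0$. For $0<t\le\tau$, the contraction gives
\[
\|w(t)\|_Y\le2t^{-1/2}\|w_0\|_H,\qquad \|w(t)\|_Y\le2\|w_0\|_Y .
\]
Also $\|w\|_\infty\le\|w'\|_{L^1}\lesssim\|w\|_Y$, so only
$\|w'\|_\infty$ remains to be estimated. By \eqref{eq:w},
$\p_tw=w''+F$ with $\|F\|_{L^2}\lesssim\|w\|_Y$ in the unweighted norm.
Extend $w$ and $F$ oddly across $V_F$, and let $G_t$ be the heat kernel
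on $\R$. Then
\[
w'(t)=G_t'*w_0+\int_0^tG_{t-s}'*F(s)\dd s,
\qquad \|G_t'\|_{L^2}\lesssim t^{-3/4}.
\]
Thus $w'(t)$ is continuous. In the supremum norm, the first term is
$\lesssim t^{-3/4}\|w_0\|_H$, and is at most $\|w_0'\|_\infty$ if
$w_0\in X$. The second is
$\lesssim\int_0^t(t-s)^{-3/4}\|w(s)\|_Y\dd s$. Applying $\cT^{-1}$, we
get
\begin{equation}\label{eq:short}
\|e^{tL_\alpha}u_0\|_X\lesssim t^{-3/4}\|u_0\|_H,\qquad
\|e^{tL_\alpha}u_0\|_X\lesssim\|u_0\|_X,\qquad 0<t\le\tau .
\end{equation}

\medskip\noindent\textbf{Step 4: The spectral radius.}
Let $H_0$ be the complexified space of functions in $H$ with zero
integral. By \eqref{eq:short}, $e^{\tau L_\alpha}$ is compact on $H_0$.
Suppose that its spectral radius is at least $1$. It then has an
eigenvalue of modulus at least $1$, whose eigenspace is
finite-dimensional and invariant under the semigroup. So there is a
nonzero $u\in H_0$ with $e^{tL_\alpha}u=e^{\zeta t}u$ and
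$\operatorname{Re}\zeta\ge0$. By \eqref{eq:short}, $u\in X$.

The function $U(v):=\zeta\int_{-\infty}^vu$ vanishes at $-\infty$ and at
$V_F$. By \eqref{eq:weak}, $U-u'-(v-\alpha)u$ is orthogonal to the
derivatives of all admissible functions. It is therefore a multiple of
$\one_{v>V_R}$, and evaluation at $V_F$ shows that the factor is $N_u$.
In particular $u\in\mathcal C^2[V_R,V_F]$. Since $\rho_\alpha'(V_F)=-1$,
the quotient $h:=u/\rho_\alpha$ is continuous and piecewise
$\mathcal C^1$ up to $V_F$, with $h_F:=h(V_F)=N_u$. Hence
\[
U=\rho_\alpha h'+(h_F-h)\one_{v>V_R},\qquad U'=\zeta\rho_\alpha h .
\]
Identify $\mathbb C$ with $\R^2$, and let $\Phi(z):=\sqrt{1+|z|^2}$.
Take the scalar product of the second identity with
$\nabla\Phi(h)=h/\Phi(h)$ and integrate by parts. The boundary terms
involving $U$ vanish because $\nabla\Phi$ is bounded. With
$h_R:=h(V_R)$, and by monotone convergence at $-\infty$, we obtain
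\begin{multline*}
\operatorname{Re}\zeta\int\rho_\alpha\frac{|h|^2}{\Phi(h)}
+\int\rho_\alpha\,h'\cdot D^2\Phi(h)h'\\
+\big[\Phi(h_F)-\Phi(h_R)-\nabla\Phi(h_R)\cdot(h_F-h_R)\big]=0 .
\end{multline*}
Since $D^2\Phi$ is positive definite, all three terms are nonnegative,
and $h'=0$. Then $\int u=0$ forces $u=0$, a contradiction.

\medskip\noindent\textbf{Step 5: Long times.}
By Step 4, for each $\alpha$ there is $t_0>0$ with
$\|e^{t_0L_\alpha}\|_{H_0\to H_0}\le1/4$. Since
$L_\beta=L_\alpha+(\alpha-\beta)\p_v$, formulas \eqref{eq:duhamel} and
\eqref{eq:short} show that $e^{t_0L_\beta}\to e^{t_0L_\alpha}$ in
operator norm as $\beta\to\alpha$. So
$\|e^{t_0L_\beta}\|_{H_0\to H_0}\le1/2$ for $\beta$ near $\alpha$.
Covering a compact set of parameters by finitely many such
neighbourhoods, we find a common $\lambda>0$ with
$\|e^{tL_\alpha}\|_{H_0\to H_0}\lesssim e^{-2\lambda t}$. For $t\ge\tau$
and $g\in H_0$, it follows that
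\[
\|e^{tL_\alpha}g\|_X\lesssim\|e^{(t-\tau)L_\alpha}g\|_H
\lesssim e^{-2\lambda t}\|g\|_H .
\]
Together with \eqref{eq:short}, this proves \eqref{eq:gap} and
\eqref{eq:reg}.
\end{proof}

\end{document}
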